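\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dint}{\textup{d}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}

\begin{document}

\title[The hyperplane conjecture for intrinsic volumes]{On the hyperplane conjecture and the isomorphic Busemann--Petty problem for intrinsic volumes}
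\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Intrinsic volumes of hyperplane sections of convex bodies in $\R^n$ are studied. Let $2\leq j\leq n$ and let $K,D$ be origin-symmetric convex bodies. We prove that if $V_{j-1}(K\cap\theta^\perp)\leq V_{j-1}(D\cap\theta^\perp)$ for all directions $\theta$, then $V_j(K)\leq CV_j(D)$, where $C$ depends neither on $n$ nor on $j$. The same holds without symmetry if central sections are replaced by maximal ones. In particular, every convex body with $V_j=1$ has a hyperplane section whose intrinsic volume $V_{j-1}$ exceeds a positive absolute constant. The proof attaches an isotropic constant to each curvature measure of positive order and bounds it from both sides. It uses the recent solutions of the slicing problem and of the Kannan--Lov\'asz--Simonovits conjecture.
\end{abstract}
\maketitle

\section{Introduction}

Bourgain's hyperplane conjecture \cite{Bou} asserts that a convex body of volume one can be cut by a hyperplane in a set of volume at least $c$, with $c>0$ independent of the dimension. Much of its importance comes from its equivalent forms. By a theorem of Hensley \cite{He}, it says that isotropic constants are uniformly bounded. As shown by Milman and Pajor \cite{MP}, it is also equivalent to an upper bound for the volume of a random simplex, and to the isomorphic Busemann--Petty statement: of two symmetric convex bodies, the one with the smaller central sections has the smaller volume, up to an absolute factor. The conjecture was proved by Klartag and Lehec \cite{KL}, using an estimate of Guan \cite{Guan}. The stronger conjecture of Kannan, Lov\'asz and Simonovits (KLS) has now been settled as well, see the preprints of Bizeul, Klartag and Lehec \cite{BKL} and of Balasubramanian and Kasiviswanathan \cite{BK}. A key criterion, and another proof, are due to Song and Zhang.

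Before these developments, the conjecture had been tested on random polytopes, starting with the Gaussian ones of Klartag and Kozma \cite{KK}. H\"orrmann, Prochno and Th\"ale \cite{HPT}, extending a result of Alonso-Guti\'errez \cite{A}, treated polytopes whose vertices are sampled from the boundary of an $\ell_p$-ball. Their passage from the interior to the boundary raises the question of what becomes of the above circle of statements when volume is replaced by a quantity that lives on the boundary. The canonical quantities of this kind are the intrinsic volumes $V_j$, $j<n$, the total masses of the curvature measures. They are tied to random polytopes in another way too. For a polytope $K$, the number $V_j(K)$ is proportional to the mean volume of the image of $K$ under a $j\times n$ Gaussian matrix.

Earlier work on this question has concentrated on the surface area $2V_{n-1}$. K\"onig and Koldobsky \cite{KoKo} showed that the Busemann--Petty problem for surface area has a negative answer if $n\geq14$, so that only an isomorphic statement can hold in general. Brazitikos and Liakopoulos \cite{BL} disproved slicing inequalities for surface area and other quermassintegrals in which the normalizing factor is a power of the volume. For surface area normalized by a power of itself, they proved a slicing inequality with a constant depending on $n$. In a different direction, sharp bounds for the order of $V_j(K)^{1/j}$ in special positions of $K$ were found by Paouris and Pathak \cite{PP} and Brazitikos \cite{Br}. We are not aware of an earlier comparison theorem for sections that is uniform in both $n$ and $j$.

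The aim of this paper is to prove versions of all four statements above for every intrinsic volume $V_j$, $2\leq j\leq n$, with absolute constants. Two obstacles have to be overcome. For $j<n$ there is no affine invariance, so the bodies cannot be moved into a good position. Moreover, curvature measures are not log-concave, and for a polytope they are carried by a lower-dimensional skeleton. Our main tools are
\begin{itemize}
\item a lifting argument that yields a form of Hensley's theorem for curvature measures,
\item entropy estimates for the log-concave measure behind Hadwiger's formula for the Wills functional \cite{Ha}, and
\item a choice of the cutting hyperplane that combines the min-max principle with a Gaussian perturbation.
\end{itemize}

Section \ref{sec:results} contains the precise statements, Section \ref{sec:prelim} the known results that we use, and Section \ref{sec:proofs} the proofs.

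\section{Presentation of the results}\label{sec:results}

Let $\K^n$ be the family of compact convex subsets of $\R^n$ with non-empty interior. For $u\in\R^n\setminus\{0\}$, $t\in\R$ and $K\in\K^n$, put
\[
H(u,t)=\{x\in\R^n:\langle x,u\rangle=t\},\qquad m_{j-1}(K,u)=\max_{t\in\R}V_{j-1}\big(K\cap H(u,t)\big).
\]
The latter quantity depends only on the direction of $u$. If $K=-K$, it equals $V_{j-1}(K\cap u^\perp)$ by the Brunn--Minkowski inequality for intrinsic volumes. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\geq1$ with the following property. If $2\leq j\leq n$ and $K,D\in\K^n$, then there is a direction $\theta\in\SSS^{n-1}$ such that
\begin{equation}\label{eq:main}
\frac{m_{j-1}(D,\theta)}{V_j(D)^{(j-1)/j}}\leq C\,\frac{m_{j-1}(K,\theta)}{V_j(K)^{(j-1)/j}}\,.
\end{equation}
In particular, if $m_{j-1}(K,\theta)\leq m_{j-1}(D,\theta)$ for all $\theta\in\SSS^{n-1}$, then
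\[
V_j(K)\leq C^2\,V_j(D)\,.
\]
\end{theorem}

Comparison with a ball gives the hyperplane inequality for intrinsic volumes, and iteration gives versions in higher codimension.

\begin{corollary}\label{cor:slicing}
There are absolute constants $c,C\in(0,\infty)$ such that the following holds for $1\leq k<j\leq n$ and $K,D\in\K^n$.
\begin{itemize}
\item[(i)] $c\,\min_\theta m_{j-1}(K,\theta)\leq V_j(K)^{(j-1)/j}\leq C\,\max_\theta m_{j-1}(K,\theta)$.
\item[(ii)] There is an affine subspace $H$ of codimension $k$ with
\[
V_{j-k}(K\cap H)\geq c^k\,V_j(K)^{(j-k)/j}.
\]
\item[(iii)] If $K$ and $D$ are origin-symmetric and $V_{j-k}(K\cap E)\leq V_{j-k}(D\cap E)$ for all linear subspaces $E$ of codimension $k$, then
\[
V_j(K)^{(j-k)/j}\leq C^k\,V_j(D)^{(j-k)/j}.
\]
\end{itemize}
\end{corollary}

We next introduce the quantity that takes over the role of the isotropic constant. Fix $1\leq j\leq n$ and let $\Phi_j(K,\cdot)$ be the $j$th curvature measure of $K\in\K^n$, which has total mass $V_j(K)$. It is Lebesgue measure on $K$ if $j=n$, and half the surface measure if $j=n-1$. Let $\Sigma_K$ be the covariance matrix of the probability measure $\Phi_j(K,\cdot)/V_j(K)$, and let $s_1(K)\geq\ldots\geq s_n(K)$ be the square roots of its eigenvalues. Define
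\[
\delta(K)=\frac{V_j(K)}{V_{j-1}(K)}\qquad\text{and}\qquad L_j(K)=\bigg(\frac{1}{V_j(K)}\prod_{i=1}^j\big(s_i(K)+\delta(K)\big)\bigg)^{1/j}.
\]
The dependence of $\Sigma_K$, $s_i(K)$ and $\delta(K)$ on $j$ is suppressed. The number $L_j(K)$ is invariant under similarities.

\begin{theorem}\label{thm:iso}
There are absolute constants $c,C\in(0,\infty)$ such that, for all $1\leq j\leq n$ and $K\in\K^n$,
\[
c\leq L_j(K)\leq C\qquad\text{and}\qquad\sum_{i>2j}s_i(K)^2\leq Cj\,\delta(K)^2\,.
\]
\end{theorem}

This leads to a bound for random simplices, whose vertices lie on the boundary when $j<n$.

\begin{corollary}\label{cor:simplex}
Let $1\leq j\leq n$ and $K\in\K^n$, and let $X_0,\ldots,X_j$ be independent with distribution $\Phi_j(K,\cdot)/V_j(K)$. Then, with an absolute constant $C$,
\[
\Big(\bE\,V_j\big(\conv\{X_0,\ldots,X_j\}\big)^2\Big)^{1/(2j)}\leq\frac{C}{\sqrt j}\,V_j(K)^{1/j}\,.
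\]
\end{corollary}

\begin{remark}
For $j=n$, Proposition \ref{prop:lc}(i) below shows that $\delta(K)$ is at most a constant multiple of $s_n(K)$. Thus $L_n(K)$ is equivalent to the usual isotropic constant, and our results reduce to the four forms of the hyperplane conjecture. We use this case and do not reprove it. For general $j$, the term $\delta(K)$ cannot be dropped. If $j<n$, the Euclidean unit ball has $s_i=n^{-1/2}$, whereas $V_j^{1/j}$ is of order $\sqrt n/j$.
\end{remark}

\begin{remark}
In the last assertion of Theorem \ref{thm:main}, $V_j$ cannot be replaced by $V_k$ with $1\leq k<j-1$ or $j<k\leq n$, even if the constant may depend on $n$. In the first case, let $D$ be a ball and $K$ a thin neighbourhood of a large $k$-dimensional ball. In the second, let $K$ be a small ball and $D$ a thin neighbourhood of a $j$-dimensional unit ball. For $k=j-1$ there is no constant valid for all $j$ and $n$, as a cube and a ball show when $j=n$.
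\end{remark}

\section{Some preliminaries}\label{sec:prelim}

\subsection{General notation}

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $a\lesssim b$ for $a\leq Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. The Euclidean norm is $|\cdot|$, the unit ball $\B^n$ has volume $\kappa_n$, and $h_K$ is the support function of $K$. The orthogonal projection onto a subspace $E$ is $P_E$.

Throughout, $g$ is a standard Gaussian vector in $\R^n$ and $G_j$ is a $j\times n$ matrix with independent standard Gaussian entries. For any seminorm $q$ and any subspace $E$,
\begin{equation}\label{eq:seminorm}
\bE\,q(P_Eg)\leq\bE\,q(g)\qquad\text{and}\qquad\bP\big(q(g)\geq\tfrac12\bE\,q(g)\big)\geq c\,.
\end{equation}
The first bound follows from Jensen's inequality, and the second from the inequalities of Kahane and Paley--Zygmund. Let $\chi_k$ be the mean length of a standard Gaussian vector $\xi$ in $\R^k$, with $\chi_0=0$. Then $\sqrt{2k/\pi}\leq\chi_k\leq\sqrt k$ and
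\begin{equation}\label{eq:chi}
\chi_k-\chi_{k-1}\geq\bE\frac{\xi_k^2}{2|\xi|}=\frac{\chi_k}{2k}\geq\frac{1}{3\sqrt k}\,,\qquad k\geq1\,.
\end{equation}

\subsection{Intrinsic volumes and curvature measures}

We refer to \cite[Chapters 4 and 7]{Sch} for the following facts. The intrinsic volumes are continuous, monotone and additive on compact convex sets, with $V_j(\emptyset)=0$. They are invariant under rigid motions and do not depend on the ambient space, and $V_j$ vanishes on sets of dimension less than $j$. For $j\geq1$, the functional $V_j^{1/j}$ is concave under Minkowski combinations of non-empty sets. This is the Brunn--Minkowski inequality for intrinsic volumes. By the Alexandrov--Fenchel inequality,
\begin{equation}\label{eq:AF}
V_{j-1}(K)V_{j+1}(K)\leq V_j(K)^2\,.
\end{equation}

The curvature measures depend weakly continuously on the body. If $K$ is a polytope, then
\begin{equation}\label{eq:curv}
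\Phi_j(K,B)=\sum_F\gamma(F,K)\,\vol_j(F\cap B)\,,
\end{equation}
where $F$ runs through the $j$-faces of $K$, and $\gamma(F,K)$ is the Gaussian measure of the normal cone at $F$ within its linear hull. Curvature measures are also locally determined. Hence, for an open convex set $O$ with closure $\overline O$,
\begin{equation}\label{eq:local}
\Phi_j(K,O)=\Phi_j(K\cap\overline O,O)\leq V_j(K\cap\overline O)\,.
\end{equation}

We shall use Tsirelson's Gaussian form \cite{Ts} of Kubota's formula.

\begin{proposition}\label{prop:tsirelson}
For every compact convex set $A\subset\R^n$ and every $j\geq0$,
\[
V_j(A)=\frac{\bE\,\vol_j(G_jA)}{\chi_1\cdots\chi_j}\,.
\]
\end{proposition}

\subsection{Log-concave random vectors}

Part (i) of the next proposition is classical. Part (ii) is the slicing theorem \cite{KL} in its functional form. See \cite[Chapter 2]{BGVV} for (i) and for the passage from bodies to densities. Part (iii) is the KLS theorem \cite{BKL,BK}.

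\begin{proposition}\label{prop:lc}
Let $Y$ be a random vector in $\R^k$ with a log-concave density $f$.
\begin{itemize}
\item[(i)] If $k=1$, then $\|f\|_\infty\sqrt{\Var Y}\approx1$.
\item[(ii)] $\|f\|_\infty\leq C^k(\det\Cov Y)^{-1/2}$.
\item[(iii)] $\Var\varphi(Y)\leq C\,\|\Cov Y\|_{\rm op}\,\bE|\nabla\varphi(Y)|^2$ for every Lipschitz function $\varphi$.
\end{itemize}
\end{proposition}

\subsection{Entropy}

For a random vector $Y$ with density $f$ in a $k$-dimensional Euclidean space, we put
\[
\Ent(Y)=-\bE\log f(Y)-\frac k2\log(2\pi e)
\]
and call $-\nabla\log f(Y)$ the score of $Y$. We use these notions only for positive log-concave $C^1$ densities that have Gaussian decay, together with their gradients. The following facts are standard, see \cite[Chapter 17]{CT}. Entropy is subadditive over orthogonal decompositions, and
\begin{equation}\label{eq:maxent}
\Ent(Y)\leq\tfrac12\log\det\Cov Y\leq\tfrac12\big(\bE|Y|^2-k\big)\,.
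\end{equation}
Let $Y_t=Y+\sqrt t\,\Gamma$, where $\Gamma$ is an independent standard Gaussian vector, and let $S_t$ be the score of $Y_t$. Then, for $t>0$,
\begin{equation}\label{eq:debruijn}
S_t=\bE[S_0\,|\,Y_t]=t^{-1/2}\,\bE[\Gamma\,|\,Y_t]\qquad\text{and}\qquad\frac{\dint}{\dint t}\Ent(Y_t)=\frac12\,\bE|S_t|^2\,.
\end{equation}
The first two identities follow by differentiating the convolution, and the last one is de Bruijn's identity.

\section{Proofs of the results}\label{sec:proofs}

\subsection{The starting point}

For $j=n$, the maximal section of $K$ orthogonal to a unit vector $\theta$ has volume of order $\vol_n(K)\langle\Sigma_K\theta,\theta\rangle^{-1/2}$. The slicing theorem determines $(\det\Sigma_K)^{1/n}$ and $(\det\Sigma_D)^{1/n}$ up to constants, and a comparison of the two quadratic forms gives \eqref{eq:main}. This is the classical argument, compare \cite{MP}. We keep its three-part structure.
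\begin{itemize}
\item Step 1: relate $m_{j-1}(K,u)$ to $\langle\Sigma_Ku,u\rangle$.
\item Step 2: relate the spectrum of $\Sigma_K$ to $V_j(K)$, that is, prove Theorem \ref{thm:iso}.
\item Step 3: choose the direction.
\end{itemize}
For $j<n$, the relation in Step 1 involves a seminorm $N_j(K,u)$ in place of $|u|\,\vol_n(K)$. This seminorm can be very small in the direction suggested by the quadratic forms, which is why a perturbation is needed in Step 3.

\subsection{Step 1}

For a compact convex set $A\subset\R^n$, $j\geq1$ and $u\neq0$, put
\[
N_j(A,u)=\int_\R V_{j-1}\big(A\cap H(u,t)\big)\,\dint t\,,
\]
and let $N_j(A,0)=0$. We also consider the lifted set
\[
A^u=\{(x,\langle x,u\rangle):x\in A\}\subset\R^{n+1}.
\]

\begin{lemma}\label{lem:N}
The function $N_j(A,\cdot)$ is a seminorm on $\R^n$, and
\begin{gather}
\bE\,N_j(A,g)=\chi_jV_j(A)\,,\qquad N_j(A,u)\leq|u|\,V_j(A)\,,\label{eq:N}\\
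\max\{V_j(A),N_j(A,u)\}\leq V_j(A^u)\leq V_j(A)+N_j(A,u)\,.\label{eq:lift}
\end{gather}
\end{lemma}

\begin{proof}
For a $(j-1)\times n$ matrix $B$, let $(B;u)$ be the matrix obtained by appending $u$ as the last row. By Fubini's theorem, $\vol_j((B;u)A)$ is the integral over $y\in BA$ of $h_{A(y)}(u)+h_{A(y)}(-u)$, where $A(y)=A\cap B^{-1}\{y\}$. Hence it is a seminorm in $u$. Integrating in the other order and using Proposition \ref{prop:tsirelson}, we get
\begin{equation}\label{eq:Nrep}
N_j(A,u)=\frac{\bE\,\vol_j\big((G_{j-1};u)A\big)}{\chi_1\cdots\chi_{j-1}}\,.
\end{equation}
This proves the first assertion and the identity in \eqref{eq:N}.

Let $|u|=1$ and $P=P_{u^\perp}$. We have $G_j=G_jP+\xi u^T$, where $\xi=G_ju$ is standard Gaussian in $\R^j$ and independent of $G_jP$. Apply an orthogonal map of $\R^j$, depending only on $\xi$, that sends $\xi$ to $(0,\ldots,0,|\xi|)$. With $G_{j-1}$, $g$ and $\xi$ independent, this gives
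\[
\bE\,\vol_j(G_jA)=\bE\,\vol_j\big((G_{j-1}P;Pg+|\xi|u)A\big)\geq\chi_j\,\bE\,\vol_j\big((G_{j-1}P;u)A\big)\,,
\]
by Jensen's inequality in the last row. Adding multiples of the last row to the other rows preserves volume, so $G_{j-1}P$ may be replaced by $G_{j-1}$ on the right. Thus $V_j(A)\geq N_j(A,u)$, and \eqref{eq:N} follows by homogeneity.

Finally, let $u$ be arbitrary. The image of $A^u$ under a $j\times(n+1)$ Gaussian matrix is $(G_j+\xi u^T)A$, where now $\xi$ is independent of $G_j$. The same rotation and \eqref{eq:Nrep} yield
\[
V_j(A^u)=\chi_j^{-1}\,\bE\,N_j(A,g+|\xi|u)\,.
\]
Since $g$ is symmetric, all three bounds in \eqref{eq:lift} follow from the triangle inequality.
\end{proof}

The next lemma is a version of Borell's lemma for intrinsic volumes. Since a hyperplane section may have positive $V_j$, a correction term $\omega$ appears.

\begin{lemma}\label{lem:tail}
Let $j\geq1$ and let $A\subset\R^{n+1}$ be compact and convex with $V_j(A)>0$. For a closed interval $J$ write $A_J=\{x\in A:x_{n+1}\in J\}$, and let
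\[
\omega=\frac1{V_j(A)}\int_\R V_j(A_{\{t\}})\,\dint t\,.
\]
Suppose that $V_j(A_{[b-r,b+r]})\geq V_j(A)/4$ for some $b\in\R$ and $r>0$. Then, with $\rho=2r+8\omega$,
\[
V_j(A_{(-\infty,b-t]})+V_j(A_{[b+t,\infty)})\leq4\,e^{-t/(16\rho)}\,V_j(A)\,,\qquad t\geq0\,.
\]
\end{lemma}

\begin{proof}
We may assume that $b=0$. The function $\varphi(t)=V_j(A_{[t,\infty)})$ is non-increasing and at most $V_j(A)$. It is log-concave by the Brunn--Minkowski inequality. The interval $[r,\rho]$ is longer than $8\omega$, so it contains a point $t_0$ with $V_j(A_{\{t_0\}})\leq V_j(A)/8$. By additivity,
\[
\varphi(-\rho)=V_j(A_{[-\rho,t_0]})+\varphi(t_0)-V_j(A_{\{t_0\}})\geq\varphi(\rho)+\tfrac18V_j(A)\,.
\]
Hence $\varphi(\rho)\leq\frac78\varphi(-\rho)$. For $t\geq\rho$, log-concavity now gives
\[
\varphi(t)\leq(7/8)^{(t+\rho)/(2\rho)}\varphi(-\rho)\leq e^{-t/(16\rho)}\,V_j(A)\,.
\]
Therefore $\varphi(t)\leq2e^{-t/(16\rho)}V_j(A)$ for all $t\geq0$. The other half-line is treated by reflection.
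\end{proof}

For $K\in\K^n$ and the fixed index $1\leq j\leq n$, define the seminorms
\[
\sigma_K(u)=\langle\Sigma_Ku,u\rangle^{1/2}\qquad\text{and}\qquad\omega_K(u)=\frac{N_{j+1}(K,u)}{V_j(K)}\,.
\]
By \eqref{eq:N} and \eqref{eq:AF},
\begin{equation}\label{eq:omega}
\omega_K(u)\leq|u|\,\delta(K)\qquad\text{and}\qquad\bE\,\omega_K(g)\leq\sqrt{j+1}\,\delta(K)\,.
\end{equation}
We can now extend Hensley's theorem, which is the case $j=n$, where $\omega_K=0$.

\begin{proposition}\label{prop:hensley}
For $1\leq j\leq n$, $K\in\K^n$ and $u\neq0$,
\[
\frac{N_j(K,u)}{m_{j-1}(K,u)}+\omega_K(u)\approx\sigma_K(u)+\omega_K(u)\,.
\]
\end{proposition}

\begin{proof}
Both sides are homogeneous of degree one in $u$, so we may assume that $N_j(K,u)=V_j(K)$. Let $A=K^u$. By \eqref{eq:lift},
\[
V_j(K)\leq V_j(A)\leq2V_j(K)\,.
\]
The set $A_{\{t\}}$ is congruent to $K\cap H(u,t)$, so the parameter $\omega$ of Lemma \ref{lem:tail} is at most $\omega_K(u)$.

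We compare two probability measures on $\R$. Let $\nu_1$ have density $V_{j-1}(K\cap H(u,t))/V_j(K)$, and let $\nu_2$ be the image of $\Phi_j(K,\cdot)/V_j(K)$ under $\langle\,\cdot\,,u\rangle$. Denote their standard deviations by $d_1$ and $d_2$. Then $d_2=\sigma_K(u)$. The density of $\nu_1$ is log-concave, so $d_1\approx N_j(K,u)/m_{j-1}(K,u)$ by Proposition \ref{prop:lc}(i).

Let $J$ be an open interval and $K'=\{x\in K:\langle x,u\rangle\in\overline J\}$. We have $V_j(K)\nu_1(J)=N_j(K',u)$, and $V_j(K)\nu_2(J)\leq V_j(K')$ by \eqref{eq:local}. Since $(K')^u=A_{\overline J}$, it follows from \eqref{eq:lift} that
\begin{equation}\label{eq:dom}
\max\{\nu_1(J),\nu_2(J)\}\leq\frac{V_j(A_{\overline J})}{V_j(K)}\leq\frac{2V_j(A_{\overline J})}{V_j(A)}\,.
\end{equation}

Take any $r>2\min\{d_1,d_2\}$. By Chebyshev's inequality, one of the two measures gives mass at least $1/2$ to an interval $(b-r,b+r)$. By \eqref{eq:dom}, the hypothesis of Lemma \ref{lem:tail} is satisfied. Its conclusion and \eqref{eq:dom} show that both measures give mass at most $8e^{-t/(16\rho)}$ to $\{x:|x-b|>t\}$ for all $t\geq0$, where $\rho\leq2r+8\omega_K(u)$. Thus
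\[
\max\{d_1,d_2\}\lesssim\min\{d_1,d_2\}+\omega_K(u)\,,
\]
which proves the claim.
\end{proof}

\subsection{Step 2}

We turn to Theorem \ref{thm:iso}. By continuity we may assume that $K\in\K^n$ is a polytope. Let $\Pi:\R^n\to K$ be the nearest point map, and let $X$ be a random vector with the log-concave density
\[
f(x)=\frac{1}{(2\pi)^{n/2}\,W}\exp\Big(-\frac12|x-\Pi(x)|^2\Big)\,,
\]
where $W$ is the normalizing constant. Put
\[
Z=\Pi(X)\,,\qquad S=X-Z\,,
\]
and let $M$ be the dimension of the face that contains $Z$ in its relative interior. The preimage under $\Pi$ of a relatively open face is the orthogonal sum of that face and its normal cone. By \eqref{eq:curv}, therefore,
\begin{equation}\label{eq:wills}
\bP(M=i,\,Z\in B)=\frac{\Phi_i(K,B)}{(2\pi)^{i/2}\,W}\,,\qquad0\leq i\leq n\,.
\end{equation}
This is a local form of Hadwiger's formula \cite{Ha}. The link between the laws of $X$ and $M$ was used by Lotz, McCoy, Nourdin, Peccati and Tropp \cite{LMNPT} to prove concentration of intrinsic volumes. For us, the point is that $\Sigma_K$ is the conditional covariance matrix of $Z$ given $M=j$.

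If $K$ is replaced by $\lambda K$ and $\lambda$ runs through $(0,\infty)$, then $\bE M$ takes every value in $(0,n)$. Since Theorem \ref{thm:iso} is invariant under similarities, we assume for the rest of this subsection that
\[
\bE M=j-\tfrac12\qquad\text{and}\qquad\bE X=0\,.
\]

\begin{lemma}\label{lem:scale}
We have $\bP(M=j)\gtrsim1/j$, $\delta(K)\approx1$ and $V_j(K)^{1/j}\approx W^{1/j}$.
\end{lemma}

\begin{proof}
We adapt a standard proof of Gr\"unbaum's inequality. Let $p_i=\bP(M=i)$ and $T_i=\bP(M\geq i)$ for $0\leq i\leq n$. By \eqref{eq:AF} and \eqref{eq:wills}, the sequence $(p_i)$ is log-concave. Hence $p_i/T_i$ is non-decreasing, and so $(T_i)$ is log-concave. Jensen's inequality for the piecewise linear interpolation of $\log T_i$ gives
\[
\frac12\log(T_{j-1}T_j)\geq\sum_{i=0}^np_i\log T_i\geq\int_0^1\log t\,\dint t=-1\,.
\]
Thus $T_{j-1}\geq T_j\geq e^{-2}$. For $i\in\{j-1,j\}$ and $k\leq i$ we obtain $p_k\leq p_k/T_k\leq p_i/T_i\leq e^2p_i$. The same argument applied to $n-M$ covers $k\geq i$. So $p_{j-1}\approx p_j\approx\max_kp_k$. By Markov's inequality, $\bP(M\leq2j-1)\geq1/2$, whence $\max_kp_k\geq1/(4j)$. It remains to note that $\delta(K)=\sqrt{2\pi}\,p_j/p_{j-1}$ and $V_j(K)=(2\pi)^{j/2}p_jW$.
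\end{proof}

The vector $S$ is the score of $X$. Integration by parts gives $\bE\langle\Psi(X),S\rangle=\bE\tr\nabla\Psi(X)$ for Lipschitz vector fields $\Psi$. Almost surely, $\nabla\Pi(X)$ is an orthogonal projection of rank $M$, and $S$ lies in the normal cone of $K$ at $Z$. Consequently,
\begin{equation}\label{eq:stein}
\bE\,h_K(S)=\bE\langle Z,S\rangle=\bE M\qquad\text{and}\qquad\bE|S|^2=n-\bE M\,.
\end{equation}
In the same way, $\bE\langle X,\theta\rangle\langle S,\theta\rangle=1$ and $\bE\langle S,\theta\rangle^2\leq1$ for every unit vector $\theta$. By the Cauchy--Schwarz inequality, all eigenvalues of $\Cov X$ are at least one. We denote their square roots by $a_1\geq\ldots\geq a_n\geq1$.

Let $E$ be a subspace. The $E^\perp$-component of $\nabla f$ integrates to zero over each translate of $E^\perp$. It follows that $\bE[S\,|\,P_EX]$ takes values in $E$ and is the score of $P_EX$. Our key observation is that, for any random vector $Y$ on the same probability space,
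\begin{equation}\label{eq:key}
\bE\big\langle Z,\bE[S\,|\,Y]\big\rangle\leq\bE\,h_K\big(\bE[S\,|\,Y]\big)\leq\bE\,h_K(S)\leq j\,.
\end{equation}
Here we used $Z\in K$, Jensen's inequality and \eqref{eq:stein}.

Put $r=\min\{2j,n\}$, and let $U$ be spanned by orthonormal eigenvectors of $\Cov X$ belonging to $a_1^2,\ldots,a_r^2$.

\begin{lemma}\label{lem:wills}
We have $W^{1/j}\approx(a_1\cdots a_j)^{1/j}$. Moreover, if $n>2j$, then the random vector $R=\bE[P_{U^\perp}Z\,|\,P_{U^\perp}X]$ satisfies
\[
\bE|R|^2\lesssim j\qquad\text{and}\qquad\Var|R|\lesssim1\,.
\]
\end{lemma}

\begin{proof}
Let $E$ be spanned by the first $j$ eigenvectors and let $z\in K$. The distance from $z+w$ to $K$ is at most $|w|$. So the density of $P_EX$ at $P_Ez$ is
\[
\int_{E^\perp}f(z+w)\,\dint w\geq\frac1{(2\pi)^{j/2}\,W}\,.
\]
Proposition \ref{prop:lc}(ii) gives $a_1\cdots a_j\leq C^jW$. For the converse, \eqref{eq:stein} and subadditivity yield
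\begin{equation}\label{eq:split}
\log W=\Ent(X)+\tfrac12\bE M\leq\Ent(P_UX)+\Ent(P_{U^\perp}X)+j\,,
\end{equation}
where the second entropy on the right is absent if $n\leq2j$.

We first consider the marginal on $U$. Let $Y_t=P_UX+\sqrt t\,\Gamma$, with an independent standard Gaussian vector $\Gamma$ in $U$. Its score is $S_t=\bE[S\,|\,Y_t]\in U$. Integration by parts, \eqref{eq:debruijn} and \eqref{eq:key} show that
\[
r=\bE\langle Y_t,S_t\rangle=\bE\langle Z+S+\sqrt t\,\Gamma,S_t\rangle\leq j+(1+t)\,\bE|S_t|^2\,.
\]
We insert this into de Bruijn's identity and bound $\Ent(Y_t)$ by \eqref{eq:maxent}. For all $t>0$, this gives
\begin{equation}\label{eq:heat}
\Ent(P_UX)\leq\frac12\sum_{i=1}^r\log(a_i^2+t)-\frac{r-j}2\log(1+t)\,.
\end{equation}
The choice $t=a_j^2$ leads to
\begin{equation}\label{eq:top}
\Ent(P_UX)\leq\sum_{i=1}^j\log a_i+j\log2\,.
\end{equation}
In view of \eqref{eq:split}, the proof is complete if $n\leq2j$.

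Suppose that $n>2j$, so that $r=2j$. Proposition \ref{prop:lc}(ii) and \eqref{eq:heat} with $t=a_{2j}^2$ give
\[
\sum_{i=1}^{2j}\log a_i-Cj\leq\Ent(P_UX)\leq\sum_{i=1}^{2j}\log a_i+j\log2-j\log a_{2j}\,.
\]
Hence $a_{2j}\lesssim1$. By Proposition \ref{prop:lc}(iii), the vector $Y=P_{U^\perp}X$ satisfies a Poincar\'e inequality with an absolute constant.

Write the density of $Y$ as $e^{-\psi}$, with $\psi$ convex. The function $f(x)e^{|x|^2/2}$ is a multiple of $\exp\max_{z\in K}(\langle x,z\rangle-|z|^2/2)$, and is thus log-convex. Mixtures of log-convex functions are log-convex, so $|y|^2/2-\psi(y)$ is convex too. Therefore $\Psi(y)=y-\nabla\psi(y)$ is $1$-Lipschitz, and almost everywhere $\nabla\Psi$ is symmetric with eigenvalues in $[0,1]$. The score of $Y$ is $S'=\nabla\psi(Y)=\bE[S\,|\,Y]$, so $R=Y-S'=\Psi(Y)$ and $\bE R=0$. We apply the Poincar\'e inequality to each coordinate of $\Psi$, integrate by parts and use \eqref{eq:key} to obtain
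\[
\bE|R|^2\lesssim\bE\tr\big(\nabla\Psi(Y)^2\big)\leq\bE\tr\nabla\Psi(Y)=\bE\langle R,S'\rangle=\bE\langle Z,S'\rangle\leq j\,.
\]
The Poincar\'e inequality for $|\Psi|$ gives $\Var|R|\lesssim1$. Finally,
\[
\bE|Y|^2=\bE|R|^2+\bE\langle R,S'\rangle+\bE\langle Y,S'\rangle\leq Cj+\dim U^\perp\,.
\]
So $\Ent(Y)\leq Cj$ by \eqref{eq:maxent}. Together with \eqref{eq:split} and \eqref{eq:top}, this proves that $W\leq C^ja_1\cdots a_j$.
\end{proof}

It remains to condition on the event $\{M=j\}$. Let $\bE_j$ denote the corresponding conditional expectation. By Lemma \ref{lem:scale}, every square-integrable random variable $\zeta$ satisfies
\begin{equation}\label{eq:cond}
\bE_j\,\zeta^2\leq2(\bE\,\zeta)^2+\frac{2\Var\zeta}{\bP(M=j)}\lesssim\bE\,\zeta^2+j\Var\zeta\,.
\end{equation}

\begin{lemma}\label{lem:normal}
Let $E$ be a subspace with $\dim E\leq2j$, and let $S'=\bE[S\,|\,P_{E^\perp}X]$. Then
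\[
\bE_j|P_ES|^2\leq\bE_j|S-S'|^2\lesssim j\,.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $S'\in E^\perp$. Condition on $Y=P_{E^\perp}X$. Let $x^*$ be a point of $Y+E$ nearest to $K$ and put $S^*=x^*-\Pi(x^*)$. This vector lies in $E^\perp$ and depends only on $Y$. The conditional density of $X$ on $Y+E$ is proportional to $e^{-\Delta}$, where
\[
\Delta(x)=\tfrac12|x-\Pi(x)|^2-\tfrac12|S^*|^2\,.
\]
We have $\langle S-S^*,S^*\rangle=\langle\Pi(x^*)-Z,S^*\rangle\geq0$, and hence
\[
|S-S^*|^2\leq|S|^2-|S^*|^2=2\Delta(X)\,.
\]
By convexity, $\Delta(x^*+w)/2\geq\Delta(x^*+w/2)$ for $w\in E$. Integrating over $E$, we get $\bE[e^{\Delta(X)/2}\,|\,Y]\leq2^{\dim E}\leq4^j$. Jensen's inequality now yields
\[
|S'-S^*|^2\leq2\,\bE[\Delta(X)\,|\,Y]\lesssim j\qquad\text{and}\qquad\bE_j|S-S^*|^2\leq4\log\frac{4^j}{\bP(M=j)}\lesssim j\,,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
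Write $s_i=s_i(K)$. By Lemmas \ref{lem:scale} and \ref{lem:wills}, the bounds on $L_j(K)$ follow once we show that
\begin{equation}\label{eq:goal}
c^j\prod_{i=1}^ja_i^2\leq\prod_{i=1}^j(1+s_i^2)\leq C^j\prod_{i=1}^ja_i^2\,.
\end{equation}
For a $j$-dimensional subspace $E$, consider the operators $Q_E=\Cov(P_EX)$ and $B_E=P_E(I+\Sigma_K)P_E$ on $E$. All their eigenvalues are at least one. By interlacing,
\[
\det Q_E\leq\prod_{i=1}^ja_i^2\qquad\text{and}\qquad\det B_E\leq\prod_{i=1}^j(1+s_i^2)\,,
\]
and each of these bounds is attained for some $E$. It thus suffices to prove that $(\det Q_E)^{1/j}\approx(\det B_E)^{1/j}$ for every $E$.

The variable $\zeta=|Q_E^{-1/2}P_EX|$ satisfies $\bE\zeta^2=j$, and $\Var\zeta\lesssim1$ by Proposition \ref{prop:lc}(iii). Since $Z=X-S$, it follows from \eqref{eq:cond} and Lemma \ref{lem:normal} that
\[
\tr(Q_E^{-1}B_E)\leq j+\bE_j|Q_E^{-1/2}P_EZ|^2\leq j+2\,\bE_j\zeta^2+2\,\bE_j|P_ES|^2\lesssim j\,.
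\]
By the arithmetic-geometric mean inequality, $\det B_E\leq C^j\det Q_E$.

Conversely, Lemma \ref{lem:normal} gives
\[
\bE_j\big|B_E^{-1/2}P_E(X-\bE_jZ)\big|^2\leq2j+2\,\bE_j|P_ES|^2\lesssim j\,.
\]
So, given $M=j$, the vector $P_EX$ lies with probability at least $1/2$ in a fixed ellipsoid of volume $\kappa_j(Cj)^{j/2}(\det B_E)^{1/2}$. Using $\kappa_j^{1/j}\approx j^{-1/2}$ and Proposition \ref{prop:lc}(ii) for $P_EX$, we conclude that
\[
\tfrac12\,\bP(M=j)\leq C^j(\det B_E)^{1/2}(\det Q_E)^{-1/2}\,.
\]
In view of Lemma \ref{lem:scale}, this completes the proof of \eqref{eq:goal}.

For the second assertion, we may assume that $n>2j$. With $S'=\bE[S\,|\,P_{U^\perp}X]$ we have $P_{U^\perp}Z=R-P_{U^\perp}(S-S')$. Since $\dim U^\perp=n-2j$, interlacing gives
\[
\sum_{i>2j}s_i^2\leq\tr(P_{U^\perp}\Sigma_K)\leq\bE_j|P_{U^\perp}Z|^2\leq2\,\bE_j|R|^2+2\,\bE_j|S-S'|^2\,.
\]
By \eqref{eq:cond} and Lemmas \ref{lem:wills} and \ref{lem:normal}, the right-hand side is at most $Cj$. Since $\delta(K)\approx1$, the theorem follows.
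\end{proof}

\subsection{Step 3}

We return to arbitrary convex bodies and drop the normalization of Step 2. Each of the $j$ largest eigenvalues provides a candidate for the direction in Theorem \ref{thm:main}.

\begin{proposition}\label{prop:direction}
Let $1\leq i\leq j\leq n$ and $K,D\in\K^n$ with $V_j(K)=V_j(D)=1$. There is a vector $u\neq0$ such that
\[
m_{j-1}(K,u)\gtrsim\frac{j-i+1}{j}\cdot\frac1{s_i(K)+\delta(K)}\qquad\text{and}\qquad m_{j-1}(D,u)\lesssim\frac1{s_i(D)+\delta(D)}\,.
\]
\end{proposition}

\begin{proof}
Put $\eta=(j-i+1)/j$ and $\alpha=s_i(K)+\delta(K)$. Let $E$ be spanned by orthonormal eigenvectors of $\Sigma_K$ belonging to $s_i(K)^2,\ldots,s_n(K)^2$. Since $E$ has codimension $i-1$, the min-max principle provides a unit vector $v\in E$ with
\[
\sigma_K(v)\leq s_i(K)\qquad\text{and}\qquad\sigma_D(v)\geq s_i(D)\,.
\]

We perturb $v$ by the random vector $w=P_Eg/\sqrt j$. By the triangle inequality, both parts of \eqref{eq:N}, and \eqref{eq:chi},
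\[
\bE\,N_j(K,w)\geq\frac{\bE\,N_j(K,g)-\bE|P_{E^\perp}g|}{\sqrt j}=\frac{\chi_j-\chi_{i-1}}{\sqrt j}\geq\frac\eta3\,.
\]
On the other hand, \eqref{eq:seminorm}, \eqref{eq:N} and \eqref{eq:omega} give
\[
\bE\,N_j(D,w)\leq1\,,\qquad\bE\,\omega_K(w)\leq\sqrt2\,\delta(K)\,,\qquad\bE\,\omega_D(w)\leq\sqrt2\,\delta(D)\,,
\]
and the second assertion of Theorem \ref{thm:iso} gives
\[
\bE\,\sigma_K(w)^2=\frac1j\sum_{k\geq i}s_k(K)^2\leq2s_i(K)^2+C\delta(K)^2\lesssim\alpha^2\,.
\]
By \eqref{eq:seminorm}, we have $N_j(K,w)\geq\eta/6$ with probability at least $c$. Applying Markov's inequality to the other four quantities, we can fix a realization of $w$ with
\[
N_j(K,w)\geq\frac\eta6\,,\quad\sigma_K(w)+\omega_K(w)\lesssim\alpha\,,\quad N_j(D,w)\lesssim1\,,\quad\omega_D(w)\lesssim\delta(D)\,.
\]

Consider the vectors $v+\tau w$ with $\tau\in\{-1,0,1\}$. By the triangle inequality, $N_j(K,v+\tau w)<\eta/12$ for at most one $\tau$. By convexity, $\sigma_D(v+\tau w)<\sigma_D(v)$ for at most one $\tau$. So one of the three vectors, call it $u$, satisfies
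\[
N_j(K,u)\geq\frac\eta{12}\qquad\text{and}\qquad\sigma_D(u)\geq s_i(D)\,.
\]
In particular, $u\neq0$. Using \eqref{eq:N} and \eqref{eq:omega} for the unit vector $v$, we also have
\[
\sigma_K(u)+\omega_K(u)\lesssim\alpha\,,\qquad N_j(D,u)\lesssim1\,,\qquad\omega_D(u)\lesssim\delta(D)\,.
\]
Proposition \ref{prop:hensley} for $K$ now gives $m_{j-1}(K,u)\gtrsim\eta/\alpha$. For $D$, it gives
\[
s_i(D)+\delta(D)\lesssim\frac1{m_{j-1}(D,u)}+\delta(D)\leq\frac2{m_{j-1}(D,u)}\,,
\]
because $m_{j-1}(D,u)\leq V_{j-1}(D)=1/\delta(D)$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:main} is unchanged when $K$ and $D$ are dilated separately, so we may assume that $V_j(K)=V_j(D)=1$. Let $u_1,\ldots,u_j$ be the vectors given by Proposition \ref{prop:direction} for $i=1,\ldots,j$. Then
\[
\bigg(\prod_{i=1}^j\frac{m_{j-1}(D,u_i)}{m_{j-1}(K,u_i)}\bigg)^{1/j}\lesssim\Big(\frac{j^j}{j!}\Big)^{1/j}\,\frac{L_j(K)}{L_j(D)}\lesssim1\,,
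\]
by Theorem \ref{thm:iso} and the bound $j^j\leq e^jj!$. Hence \eqref{eq:main} holds for one of the directions $u_i/|u_i|$.

For the last assertion, apply \eqref{eq:main} to the original bodies. If $m_{j-1}(K,\cdot)\leq m_{j-1}(D,\cdot)$, it gives $V_j(K)\leq C^{j/(j-1)}V_j(D)\leq C^2V_j(D)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:slicing}]
From $V_j(\B^n)=\binom nj\kappa_n/\kappa_{n-j}$ and $\kappa_l/\kappa_{l-1}\approx l^{-1/2}$ we get
\[
\frac{V_j(\B^n)}{V_{j-1}(\B^{n-1})}=\frac{n\kappa_n}{j\kappa_{n-1}}\approx\frac{\sqrt n}j\approx V_j(\B^n)^{1/j}\,.
\]
Thus $m_{j-1}(\B^n,\theta)\approx V_j(\B^n)^{(j-1)/j}$ for all $\theta$. Part (i) follows by applying \eqref{eq:main} to the pairs $(\B^n,K)$ and $(K,\B^n)$.

By concavity, $m_{j-1}(K,\theta)$ is also the supremum over the hyperplanes orthogonal to $\theta$ that meet the interior of $K$. We can therefore iterate (i). This gives affine subspaces $\R^n=H_0\supset\ldots\supset H_k$, with $H_l$ of codimension $l$, such that the numbers $\rho_l=V_{j-l}(K\cap H_l)^{1/(j-l)}$ satisfy
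\begin{equation}\label{eq:iterate}
\rho_l\leq C^{1/(j-l-1)}\rho_{l+1}\,,\qquad0\leq l<k\,,
\end{equation}
where $C\geq1$. Hence $\rho_0^{j-k}\leq C^k\rho_k^{j-k}$, which is (ii). For origin-symmetric bodies, iterating \eqref{eq:main} gives linear subspaces $H_l$ such that \eqref{eq:iterate} holds for
\[
\rho_l=\bigg(\frac{V_{j-l}(K\cap H_l)}{V_{j-l}(D\cap H_l)}\bigg)^{1/(j-l)}.
\]
Under the hypothesis of (iii) we have $\rho_k\leq1$, and so $\rho_0^{j-k}\leq C^k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:simplex}]
Let $T=\conv\{X_0,\ldots,X_j\}$, write $s_i=s_i(K)$ and $\delta=\delta(K)$, and choose orthonormal coordinates in which $\Sigma_K$ is diagonal. By the Cauchy--Binet formula, $V_j(T)^2$ is the sum of the squared volumes of the projections of $T$ onto the $j$-dimensional coordinate subspaces. Blaschke's formula for the second moment of the volume of a random simplex, which follows by expanding the determinant, then gives
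\[
\bE\,V_j(T)^2=\frac{j+1}{j!}\sum_{|I|=j}\,\prod_{i\in I}s_i^2\,.
\]
We group the sets $I$ according to $k=|I\cap\{1,\ldots,2j\}|$ and use the second assertion of Theorem \ref{thm:iso}. This shows that
\[
\sum_{|I|=j}\,\prod_{i\in I}s_i^2\leq\sum_{k=0}^j\binom{2j}k(s_1\cdots s_k)^2\,\frac{(Cj\delta^2)^{j-k}}{(j-k)!}\leq4^je^{Cj}\prod_{i=1}^j(s_i+\delta)^2\,.
\]
The claim follows from $L_j(K)\leq C$ and $(j+1)/j!\leq(2e/j)^j$.
\end{proof}

\end{document}
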